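# Online Discovery of Only the Needed Feature Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Feature Dependency Discovery (iFDD) enlarges a value function representation with conjunctions of binary features. Its completeness theorem allows two outcomes: the temporal difference error vanishes, or the representation expands fully. Noise generally excludes the first, and the theorem gives no rate. We introduce *sampled Feature Dependency Discovery* (sFDD). Under the same ergodicity assumption, sFDD converges with probability one to the best approximation that the initial features allow. Suppose that $m$ disjoint conjunctions describe this approximation and that a bound on the mixing time is given. Then sFDD reaches excess squared error $\varepsilon$ with $O(m\log(2m/\varepsilon))$ features, in a number of steps independent of the number of states. It stops expanding once its representation is exact, even under noise. A lower bound shows that its trade-off between memory and experience is optimal up to logarithmic factors over a range of memory budgets.

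## 1. Introduction

In large planning domains, the value of a state often depends on a few combinations of its properties. For example, low fuel may matter only when a vehicle is far from its base. A linear approximator cannot express this until the conjunction of the two properties becomes a feature, and there are too many conjunctions to include them all.

Geramifard et al. (2011) proposed iFDD to find conjunctions online. Their main result (Theorem 3.1) states that, for a fixed policy with an ergodic chain, iFDD either discovers every possible conjunction or drives the temporal difference (TD) error to zero. The result says neither how long this takes nor whether the added features are needed. The authors identify sensitivity to noise as a problem for future work. The problem is severe: Sec. 4 shows that iFDD can create a feature for every state when the value function is identically zero. Later guarantees for feature selection, reviewed in Sec. 5, use exact Bellman errors or a stored batch and dictionary.

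We therefore change the discovery rule. The resulting method, sFDD, tracks only $M$ potential features at a time, for any chosen $M\ge1$. We prove that it is complete and that it stops when its representation suffices. Let $K$ bound the number of allowed conjunctions that hold in one state. For a value function with $m$ pieces and $M\le1/\varepsilon$, sFDD reaches excess squared error $\varepsilon$ with

$$O\big(m\log(2m/\varepsilon)\big)\ \text{features}\qquad\text{after}\qquad \tilde O\!\left(\frac{Km^2}{M\varepsilon^2}\right)\ \text{steps}.$$

Here the mixing time, the discount factor and the number of weights per feature are held fixed. No incoherence, eigenvalue or hierarchy condition is needed. Finally, we show that for $m\le M\le1/\varepsilon$, no method with comparable memory improves the worst-case step count by more than logarithmic factors.

## 2. Preliminaries

**Policy Evaluation** A fixed policy $\pi$ induces an ergodic Markov chain on a finite set $\mathcal S$, with stationary distribution $\mu$. The agent sees one trajectory $s_0,r_0,s_1,r_1,\dots$. Given $s_t$, the pair $(r_t,s_{t+1})$ is independent of the past. The discount factor is $\gamma<1$, and rewards are scaled so that $|r_t|\le(1-\gamma)/2$. The value function $V^\pi$ therefore lies in $[-\frac12,\frac12]$. The TD error of an estimate $V$ is $\delta_t=r_t+\gamma V(s_{t+1})-V(s_t)$.

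Norms and inner products are those of $L^2(\mu)$. The mixing time $\tau$ is the least number of steps after which the chain is within total variation distance $1/4$ of $\mu$, from every start. After $i\tau$ or more steps this distance is at most $2^{-i}$ (Levin et al., 2009, Sec. 4.5).

**Conjunctions** The *signature* $A(s)$ is the set of initial binary features active in $s$, and $k=\max_s|A(s)|$. We assume that no signature properly contains another. This loses no generality, since we can add an initial feature for each value of $|A(s)|$.

Let $V^\circ$ be the conditional expectation of $V^\pi$ given the signature. Every function $V$ of the initial features, linear or not, satisfies

$$\|V-V^\pi\|^2=\|V^\circ-V^\pi\|^2+\operatorname{err}(V),\qquad \operatorname{err}(V):=\|V-V^\circ\|^2.\tag{1}$$

A *conjunction* $f$ is a set of initial features. It *holds* in $s$ if $f\subseteq A(s)$, and the states where it holds form its *cell*. The designer chooses a family $\mathcal C$ of conjunctions that contains $\emptyset$. At most $K$ of its members hold in any one state. We call $\mathcal C$ *complete* if it contains every signature. Two complete families are:

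- all conjunctions, with $K=2^k$;
- the signatures together with all conjunctions of size at most $\nu$, with $K=(k+1)^\nu+1$.

**Linear Function Approximation** Let $\chi(s)\in\mathbb R^p$ be a probability vector determined by $A(s)$. A *local model* is $h_w(s)=w^\top\chi(s)$ with $w\in\mathcal W=[-\frac12,\frac12]^p$. The basic case is $p=1$, where local models are constants. If $\phi^0$ is the initial feature vector, the choice $\chi=(\phi^0/k,\,1-|A|/k)$ makes them linear in the initial features. A wider range of weights can be accommodated by scaling the rewards down further.

Consider the functions $U$ that partition $\mathcal S$ into at most $m$ cells from $\mathcal C$ and equal a local model on each cell. Let $a_m$ be the least value of $\operatorname{err}(U)$ among them. If $\mathcal C$ is complete, then $a_m=0$ for some $m\le|\mathcal S|$.

Our representation is a list $\mathbf F$ of conjunctions ending in $\emptyset$. In each state, only the first entry that holds is active. The states where an entry is active form its *region*, on which $V$ equals that entry's local model. Thus $V$ is linear in the weights.

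Let $a(\mathbf F)$ be the least error over all choices of weights, and call $\mathbf F$ *exact* if $a(\mathbf F)=0$. Lists induce only finitely many partitions of $\mathcal S$, so the positive values of $a(\mathbf F)$ have a minimum $\Gamma>0$. If there are no positive values, put $\Gamma=1$.

## 3. Approach

Sums of absolute TD errors grow under noise as well as under approximation error. sFDD instead defines the relevance of a conjunction as a cautious estimate of the error it would remove. It repeats three steps:

(i) Draw a few potential features from visited states.

(ii) Measure their relevance on fresh experience.

(iii) Place the best one at the head of the list if its relevance reaches a threshold, and forget the others.

When enough attempts have failed, the threshold is halved and the weights are refitted.

### 3.1. Algorithm Details

The parameters are a pool size $M\ge1$, a confidence parameter $\eta\in(0,1)$, and an integer guess $\hat\tau\ge0$ of the mixing time. The algorithm is not given $m$, $\varepsilon$ or $\Gamma$. It starts from $\mathbf F=(\emptyset)$ and $V=0$, and runs through *levels* $j=1,2,\dots$ with

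$$g_j=2^{-j},\qquad \eta_j=2^{-j}\eta,\qquad M_j=\min\{M,2^j\},$$

$$R_j=\left\lceil\frac{4K\,(3j+\ln(2/\eta_j))}{M_j\,g_j}\right\rceil,\qquad \beta_j=\frac{\eta_j}{2M_j(R_j+2^{j+2})}.$$

Let $g$ be a power of $1/2$ and put $\zeta=g/256$. In level $j$, a *sample of precision* $g$ is a pair $(s,Y)$ obtained as follows. Let the chain run for $(\hat\tau+j)\log_2(1/\zeta)$ steps, and call the state reached $s=s_t$. With $H\ge1$ the least integer such that $\gamma^H\le\zeta$, continue for $H$ steps and set

$$Y=\sum_{i<H}\gamma^ir_{t+i}+\gamma^HV(s_{t+H})=V(s)+\sum_{i<H}\gamma^i\delta_{t+i}.$$

Note that $|Y|\le\frac12$. A *window of precision* $g$ consists of

$$n=\left\lceil 1024\,g^{-1}\big(p\ln(1/\zeta)+\ln(2/\beta_j)\big)\right\rceil$$

successive samples, during which $V$ is fixed. We write $\hat{\mathbb E}$ for the average over a window. Only running sums are stored.

> **Algorithm 1: Level $j$ of sFDD**
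>
> **Refit.** Let $g'_j$ be the largest power of $1/2$ not exceeding $g_j/(4(|\mathbf F|+R_j))$. Take a window of precision $g'_j$. On each region, fit $h_w$ to $Y$ by least squares over $\mathcal W$. Round the weights toward zero to multiples of $g'_j/8$.
>
> **Discover.** Repeat the following *round* until, within this level, $R_j$ rounds have failed or $2^{j+1}$ have succeeded.
>
> 1. Take $M_j$ samples of precision $g_j$. For each, choose uniformly a member of $\mathcal C$ that holds in the sampled state. These conjunctions form the *pool*.
> 2. Take a window of precision $g_j$. For each $f$ in the pool, put $\Delta_w(s)=\mathbf 1\{f\subseteq A(s)\}\,(h_w(s)-V(s))$ and
> $$\psi_f=\max_{w\in\mathcal W}\ \hat{\mathbb E}\Big[2(Y-V(s))\Delta_w(s)-\tfrac98\Delta_w(s)^2\Big].$$
> 3. If every $\psi_f<g_j$, the round fails. Otherwise it succeeds, and the most relevant $f$ is *discovered*. It is placed at the head of $\mathbf F$, with its maximizing $w$ rounded toward zero to multiples of $g_j/8$.

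With coefficient $1$ in place of $9/8$, the relevance would be the empirical reduction in squared error. The extra $1/8$ pays for the variance of that estimate.

### 3.2. Properties and Performance Guarantees

Let $V_t$ be the estimate held at time $t$, and let $\ell=\hat\tau+1/(1-\gamma)$. In this section, $\tilde O$ hides absolute constants and powers of the logarithms of $m$, $K$, $1/\eta$ and $1/\varepsilon$ (or $t$).

**Completeness of Feature Expansion** Part (a) of our main theorem holds for every setting of the parameters. The remaining parts quantify it when the guess $\hat\tau$ is large enough.

**Theorem 3.1** *Let a fixed policy induce an ergodic chain.*

*(a) If $\mathcal C$ is complete, then with probability one sFDD makes finitely many discoveries and $V_t(s)\to V^\circ(s)$ for every $s$.*

*If $\hat\tau\ge\tau$, then for any $\mathcal C$ the following hold together with probability at least $1-\eta$.*

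*(b) For every $m\ge1$ and $\varepsilon\in(0,1)$ with $a_m\le\varepsilon/6$, there is a time*

$$T=\tilde O\!\left(\frac{\ell\,p\,K\,m^2}{\varepsilon^2\min\{M,1/\varepsilon\}}\right)$$

*such that $\operatorname{err}(V_t)\le\varepsilon$ for all $t\ge T$. At most $27m\lceil\log_2(10m/\varepsilon)\rceil$ features are discovered by time $T$.*

*(c) Once a level begins with an exact list, no feature is ever discovered again. In particular, if $V^\circ$ is a single local model, none is discovered at all.*

*(d) If $a_m=0$, the entire infinite run discovers at most $27m\lceil\log_2(20m/\Gamma)\rceil$ features. For all large $t$, $\operatorname{err}(V_t)=\tilde O(\ell p|\mathbf F|/t)$.*

The proof uses one lemma about a window and one about a level.

**Lemma 3.2** *Consider a window of precision $g$ in a level with $\hat\tau+j\ge\tau$. Let a set $C\subseteq\mathcal S$ and a function $V_0:\mathcal S\to[-\frac12,\frac12]$ be fixed before the window, both depending on states only through their signatures. Fix $\kappa\in\{0,\frac18\}$ and define*

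$$\Delta_w=\mathbf 1_C(h_w-V_0),\qquad Q(w)=\|\Delta_w\|^2,\qquad G(w)=\operatorname{err}(V_0)-\operatorname{err}(V_0+\Delta_w),$$

$$S(w)=\hat{\mathbb E}\big[2(Y-V_0(s))\Delta_w(s)-(1+\kappa)\Delta_w(s)^2\big].$$

*Given the past, with probability at least $1-\beta_j$,*

$$|S(w)-G(w)+\kappa Q(w)|\le Q(w)/8+g/4\qquad\text{for all }w\in\mathcal W.\tag{2}$$

**Proof** Fix $w$, and let $Z$ be one term of the average $S(w)$. Then $|Z|\le4|\Delta_w(s)|\le4$. Condition on the history before this sample's waiting period. The law of $s$ is within total variation distance $\zeta$ of $\mu$. Given $s$ as well, the mean of $Y$ is within $\gamma^H\le\zeta$ of $V^\pi(s)$. The conditional mean of $Z$ is therefore within $2\zeta+8\zeta$ of

$$2\langle V^\pi-V_0,\Delta_w\rangle-(1+\kappa)Q=G-\kappa Q.$$

The equality uses $\langle V^\pi-V^\circ,\Delta_w\rangle=0$. The conditional second moment of $Z$ is at most $16(Q+\zeta)$.

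Let $\bar Z_i$ be the $i$th term minus its conditional mean, so $|\bar Z_i|\le8$, and put $u=1/128$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\exp\Big(\pm u\sum_{i\le n}\bar Z_i\Big)\le\exp\big(16u^2n(Q+\zeta)\big).$$

By Markov's inequality, except with probability $\beta_j\zeta^p$,

$$|S-G+\kappa Q|\le10\zeta+\frac{Q+\zeta}8+\frac{128}{n}\ln\frac{2}{\beta_j\zeta^p}\le10\zeta+\frac{Q+\zeta}8+\frac g8.$$

Take a union bound over a grid of $\zeta^{-p}$ points that covers $\mathcal W$ to within $\zeta$ in each coordinate. Moving $w$ to its grid point changes $\Delta_w$ pointwise by at most $\zeta$. It thus changes each of $S$ and $G-\kappa Q$ by at most $5\zeta$, and $Q/8$ by at most $\zeta/4$. The terms in $\zeta$ total at most $21\zeta<g/8$. ■

Define $E_j=\min_{m\ge1}(3a_m+4m2^{-j})$ for $j\ge0$. Call level $j$ *good* if:

- **(G1)** after the refit, $\operatorname{err}(V)\le a(\mathbf F)+|\mathbf F|g'_j\le a(\mathbf F)+g_j/4$;
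- **(G2)** every discovery lowers $\operatorname{err}(V)$ by at least $g_j/2$;
- **(G3)** at the end of the level, $\operatorname{err}(V)\le E_j$.

**Lemma 3.3** *If $\hat\tau+j\ge\tau$, then level $j$ is good with probability at least $1-\eta_j$, whatever happened before it.*

**Proof** Write $g=g_j$. The level begins with $|\mathbf F|\le1+\sum_{1\le i<j}2^{i+1}\le2^{j+1}$ and has at most $R_j+2^{j+1}$ rounds. We apply Lemma 3.2 in two ways.

- For each region in the refit, take $\kappa=0$ and let $V_0$ be a local model closest to $V^\circ$ on that region.
- For each cell in each pool, take $\kappa=1/8$ and $V_0=V$.

There are at most $M_j(R_j+2^{j+2})$ applications. Hence the event $\mathcal E$ that (2) holds in all of them has probability at least $1-\eta_j/2$.

*The refit.* On a region, least squares maximizes $S$, so the fitted weights have $S\ge0$. Convexity of $\mathcal W$ and the choice of $V_0$ give $\langle V^\circ-V_0,\Delta_w\rangle\le0$, which means $Q\le-G$. On $\mathcal E$, therefore,

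$$0\le G+Q/8+g'_j/4\le\tfrac78G+g'_j/4.$$

The excess error $-G$ on the region is at most $2g'_j/7$, and rounding adds at most $g'_j/4$. Summing over regions proves (G1).

*A discovery.* For $\kappa=1/8$, inequality (2) reads

$$G-Q/4-g/4\ \le\ S\ \le\ G+g/4.\tag{3}$$

Rounding costs at most $g/4$. So on $\mathcal E$, discovering $f$ lowers the error by at least $\psi_f-g/2\ge g/2$. This proves (G2).

*Useful cells are drawn often.* Choose $m$ attaining $E_j$, and choose $U$ attaining $a_m$, with cells $C_i$. At the start of a round, put

$$e_i=\|\mathbf 1_{C_i}(V-V^\circ)\|^2,\qquad e_i^*=\|\mathbf 1_{C_i}(U-V^\circ)\|^2,$$

$$x_i=e_i-3e_i^*-3g,\qquad X=\operatorname{err}(V)-3a_m-3mg\ \le\ \sum_i x_i.$$

Property (G3) says that $X\le mg$ when the level ends. Call a round *live* if it starts with $X>mg$. In a live round, call $C_i$ *heavy* if $x_i\ge X/(2m)$. The $x_i$ of the heavy cells sum to at least $X/2$. A live round is a *hit* if its pool contains the conjunction of a heavy cell, and a *miss* otherwise.

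Because $|V-V^\circ|\le1$, we have $\mu(C_i)\ge e_i\ge x_i+3g$. Given the past, each draw in step 1 therefore yields the conjunction of a given heavy cell with probability at least $(\mu(C_i)-\zeta)/K\ge x_i/K$. These events are disjoint, so the draw yields some heavy cell with probability at least $X/(2K)>mg/(2K)$. A live round is thus a miss with conditional probability at most $e^{-y}$, where

$$y=\frac{M_j\,m\,g}{2K}.$$

*Few hits suffice.* Let $w$ be the weights of $U$ on a heavy cell $C_i$ in the pool. Then $G(w)=e_i-e_i^*$ and $Q(w)\le2e_i+2e_i^*$. On $\mathcal E$, inequality (3) shows that this cell has relevance at least

$$\frac{e_i-3e_i^*}{2}-\frac g4=\frac{x_i}2+\frac{5g}4.$$

So a hit succeeds. The feature discovered is at least this relevant, and hence lowers $X$ by at least $x_i/2\ge X/(4m)$. On $\mathcal E$ the quantity $X$ never increases during the rounds, and initially $X\le1$. After $3mj$ hits we would have $X\le e^{-3j/4}<g\le mg$.

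*Few misses occur.* Consider the process

$$\Pi=e^{(y/2)\,\#\text{misses}}\;2^{-\#\text{hits}}.$$

Put $z=e^{-y/2}$. A live round multiplies $\Pi$ by a factor with conditional mean at most $z+(1-z^2)/2\le1$. Other rounds leave it unchanged. So $\Pi$ is a supermartingale, and its final value is at least $2/\eta_j$ with probability at most $\eta_j/2$.

Now suppose that $\mathcal E$ holds and (G3) fails. Then every round was live and there were fewer than $3mj$ hits. The level cannot have had $2^{j+1}$ successes, since by (G2) they would have removed all the error. So it had $R_j$ failures, each of them a miss. The choice of $R_j$ gives $yR_j/2\ge m(3j+\ln(2/\eta_j))$, and hence

$$\Pi\ge e^{yR_j/2}\,2^{-3mj}\ge2/\eta_j.$$

The level therefore fails to be good with probability at most $\eta_j/2+\eta_j/2$. ■

**Proof of Theorem 3.1** A good level that begins with an exact list makes no discovery. Indeed, (G1) leaves error at most $g_j/4$, while by (G2) a discovery would remove at least $g_j/2$.

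*(a)* Every level has finite length. By Lemma 3.3 and the Borel–Cantelli lemma, almost surely all but finitely many levels are good. If levels $j-1$ and $j$ are good, then (G1)–(G3) give

$$\operatorname{err}(V_t)\le E_{j-1}+g_j/4\qquad\text{throughout level }j.\tag{4}$$

Completeness of $\mathcal C$ gives $E_j\to0$, so $\operatorname{err}(V_t)\to0$. Since $\mu$ has full support, the convergence is pointwise. Eventually $a(\mathbf F)\le\operatorname{err}(V_t)<\Gamma$, so the list is exact and discovery stops.

For the remaining parts, $\hat\tau\ge\tau$. All levels are then good with probability at least $1-\sum_j\eta_j=1-\eta$, and we work on this event. Part (c) follows from the opening observation. Inequality (4) now holds for every $j\ge1$, because $E_0\ge1$.

*(b)* Let $J=\lceil\log_2(10m/\varepsilon)\rceil\ge4$, and let $T$ be the end of level $J$. By (4), for $t\ge T$,

$$\operatorname{err}(V_t)\le3a_m+4mg_J+g_J/8\le\varepsilon.$$

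By (4) and (G2), the number of discoveries in level $j$ is at most

$$\frac{3a_m+8mg_j+g_j/4}{g_j/2}\le6a_m2^j+17m.$$

Since $2^J\le20m/\varepsilon$, the total through level $J$ is at most $12a_m2^J+17mJ\le40m+17mJ\le27mJ$.

A sample takes $\tilde O(\ell)$ steps. In level $j$, a round takes $\tilde O(p2^j)$ samples and the refit takes $\tilde O(p2^j(|\mathbf F|+R_j))$ samples. As $R_j$ is nondecreasing, the first $j$ levels together take

$$\tilde O\big(\ell p\,2^j(|\mathbf F|+R_j)\big)\tag{5}$$

steps, where $\mathbf F$ is the list at the end of level $j$. At $j=J$ we have $|\mathbf F|=\tilde O(m)$, $R_J=\tilde O(K2^J/M_J)$ and $M_J\ge\min\{M,1/\varepsilon\}$. Substituting gives the bound on $T$.

*(d)* Apply (b) with $\varepsilon=\Gamma/2$. The list is exact at the end of level $J$, so by (c) it never changes again. Let $j>J$. Between the ends of refits $j$ and $j+1$, the error is at most $|\mathbf F|g'_j$ by (G1). In that period $j\le\log_2t$. Also $R_{j+1}\le4R_j$, so (5) gives $t=\tilde O(\ell p/g'_j)$. Hence the error is $\tilde O(\ell p|\mathbf F|/t)$. ■

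**Asymptotic Quality of Approximation** Corollary 3.3 of Geramifard et al. (2011) bounds the limiting error by $1/(1-\gamma)$ times the best achievable error. For sFDD the factor is one.

**Corollary 3.4** *If $\mathcal C$ is complete, then with probability one $\|V_t-V^\pi\|\to\|V^\circ-V^\pi\|$. If states also have distinct signatures, then $V_t\to V^\pi$ and the expected TD error tends to zero in every state.*

**Proof** Combine Theorem 3.1(a) with (1). With distinct signatures, $V^\circ=V^\pi$. ■

**Maximum Features Explored** For $d$ variables with $q$ values each, the bound known for iFDD is $(q+1)^d-1$ features. Suppose that $V^\pi$ equals a local model once some unknown $\nu$ variables are fixed, and that $\mathcal C$ contains all conjunctions of size $\nu$. Then $a_m=0$ for $m=q^\nu$, and Theorem 3.1(d) bounds the whole run by $O(q^\nu\log(2q^\nu/\Gamma))$ discoveries.

**Remark** Let $p=1$. If $V^\circ$ takes $m\ge2$ distinct values, any two at least $\omega$ apart, then every exact list has at least $m$ entries, and $\Gamma\ge\frac12\omega^2\min_s\mu(s)$.

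**Proof** A list takes at most one value per entry. An inexact list has a region containing two states with different values of $V^\circ$. Any constant has squared errors summing to at least $\omega^2/2$ on those two states. ■

The feature count is thus optimal in the worst case, up to its logarithmic factor.

### 3.3. Computational Complexity

sFDD stores at most $|\mathbf F|+M$ conjunctions, potential features included, with $O(p^2)$ running sums for each. It stores neither $\mathcal C$ nor past experience. Processing a sample takes $O((|\mathbf F|+M)(k+p^2))$ operations. At the end of a window, each tracked conjunction requires one convex quadratic program in $p$ variables, which has a closed form when $p=1$.

The step cost is polynomial in $k$, compared with the $O(k2^k)$ bound given for iFDD. The number $K$ of allowed conjunctions per state enters the number of steps instead.

## 4. Comparative Results

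We compare sFDD analytically, first with iFDD and then with arbitrary methods of limited memory.

**iFDD Under Noise** In each state, iFDD activates known features, largest first, until the signature is covered. It adds $|\delta_t|$ to a counter for the union of each active pair, and discovers that union when the counter exceeds a threshold $\xi$.

**Proposition 4.1** *Let states have distinct signatures of a common size $k\ge2$. On every run of iFDD, each state $s$ either has $A(s)$ discovered or satisfies $\sum_{t:s_t=s}|\delta_t|<\infty$. If the rewards are independent fair signs times a constant $r>0$, then for every $\xi$, iFDD almost surely discovers all $|\mathcal S|$ signatures.*

**Proof** The feature set is eventually constant. Suppose it omits $A(s)$. At each later visit to $s$, iFDD activates a largest known $f\subset A(s)$ and some $f'\not\subseteq f$. The union $f\cup f'$ is larger than $f$, so it is undiscovered and its counter receives $|\delta_t|$. There are finitely many such counters and none exceeds $\xi$, so the sum is finite.

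With the stated rewards, $|\delta_t|\ge r$ with conditional probability at least $1/2$ at every step. Each state is visited infinitely often, so almost surely every one of the sums diverges. ■

In this example $V^\pi=0$. When $\hat\tau\ge\tau$, sFDD adds no feature, with probability at least $1-\eta$.

The two alternatives in the original completeness theorem must be read state by state. To see this, take $\gamma=0$, zero initial weights, and two independently and uniformly drawn states with signatures $\{1,2\}$ and $\{3,4\}$. Let the reward be zero in the first state and $\pm\frac12$ at random in the second. Then $\{1,2\}$ is never discovered, yet the TD error does not vanish.

**Limits on Any Online Method** A *$b$-bit learner* reads the pairs $(s_t,r_t)$ in order and keeps at most $b$ bits between steps. It outputs a function $\hat V$ from its final memory. Computation, a clock and random bits are free. We extend the hide-and-seek argument of Shamir (2014) to many hidden cells.

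**Theorem 4.2** *There is an absolute constant $c_0>0$ with the following property. Let $d,T,b,m$ be positive integers and $L=\lceil\log_2(4dT)\rceil$. Assume $L\le m\le\sqrt{bT/d}$ and $b\le dT/1024$. Then there is a family of problems with $\gamma=0$, $\tau=1$ and common initial features, with $k\le dL$, such that:*

- *each $V^\pi$ is piecewise constant on a partition into at most $m$ cells of conjunctions of size at most one;*
- *after $T$ steps, every $b$-bit learner satisfies, on some problem in the family,*

$$\mathbb E\|\hat V-V^\pi\|^2\ \ge\ \frac{c_0\,m}{L^3}\sqrt{\frac d{bT}}.$$

**Proof** *The problems.* Let $N$ be the power of two with $16\sqrt{bT/d}\le N<32\sqrt{bT/d}$. Let $m_0$ be the largest power of two with $m_0L\le m$. Then $m_0\le N\le T$. Put $\rho=1/(2L)$.

A state is $(u;v_1,\sigma_1,\dots,v_d,\sigma_d)$, with a *group* $u\in[m_0]$, values $v_i\in[N/m_0]$ and signs $\sigma_i$. States are drawn independently and uniformly. For each $i$, write $(u,v_i,\sigma_i)$ as a binary string, and provide an initial feature for each possible nonempty prefix. Thus $k=d(\log_2N+1)\le dL$.

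A *slot* is a triple $c=(u,i,v)$, so there are $dN$ slots. It is *open* in states with group $u$ and $v_i=v$, an event of probability $1/N$. Independently for each group, let $\theta_u=0$ with probability $1/2$. Otherwise let $\theta_u$ be a uniformly chosen slot of that group, which we call *marked*.

The reward is $y/2$ for a sign $y$. If a marked slot $(u,i,v)$ is open, then $y=\sigma_i$ with probability $(1+\rho)/2$. Otherwise $y$ is fair. The functions $\varphi_c=\sigma_i\mathbf 1\{c\text{ open}\}$ are orthogonal, have squared norm $1/N$, and satisfy

$$V^\pi=\frac\rho2\sum_{c\text{ marked}}\varphi_c.$$

An unmarked group needs one cell. A marked group needs the $\log_2(N/m_0)$ prefixes that branch off its marked value, and two more for $\sigma_i$. So $m_0L\le m$ cells suffice.

*Conditioning.* Let $\Omega$ consist of the learner's random bits and the values of $u,v_1,\dots,v_d,y$ at all steps. Its law does not depend on $\theta$. Given $\Omega$ and $\theta$, the remaining data are the signs $\sigma_iy$, one for each open slot at each step. They are independent, with mean $\rho$ for marked slots and mean zero otherwise.

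Divide time into $B=\lceil T/N\rceil\le2T/N$ blocks of at most $N$ steps. A slot is open more than $L$ times in a block with probability at most $1/(L+1)!\le2^{-L}$. There are at most $2dT$ pairs of a slot and a block, so with probability at least $1/2$ this never happens. Fix such an $\Omega$.

*Information about one slot.* Let $X_{l,c}$ be the signs of slot $c$ in block $l$, and let $W_l$ be the memory after that block. Given $\theta$ and $W_{<l}$, the variables $X_{l,c}$ are independent. Measuring information in nats, we obtain

$$\sum_cI(X_{l,c};W_l\mid W_{<l},\theta)\le b.$$

For a slot $c$ in group $u$, let $P_c^0$ and $P_c^1$ be the laws conditional on $\theta_u=0$ and on $\theta_u=c$. Write $\theta_{-u}$ for the other groups' parameters. Since $\theta_u=0$ has probability $1/2$,

$$\sum_l\sum_c I_{P_c^0}(X_{l,c};W_l\mid W_{<l},\theta_{-u})\le2bB.\tag{6}$$

Condition on $W_{<l}$ and $\theta_{-u}$. Under both laws, $W_l$ arises from $X_{l,c}$ through the same channel. The likelihood ratio $\Lambda$ of $X_{l,c}$ under $P_c^1$ relative to $P_c^0$ lies in $[(1-\rho)^L,(1+\rho)^L]\subseteq[\frac12,2]$. With expectations under $P_c^0$, the likelihood ratio of $W_l$ is $1+z$, where $z=\mathbb E[\Lambda-1\mid W_l]\ge-\frac12$ and $\mathbb Ez=0$. The relative entropy between the two laws of $W_l$ is therefore

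$$\mathbb E[z-\ln(1+z)]\le\mathbb Ez^2\le2\,I(X_{l,c};W_l).$$

For the last step, $|z|$ is at most $3/2$ times the total variation distance between the posterior and prior laws of $X_{l,c}$, and Pinsker's inequality applies.

Now consider the laws of $(\theta_{-u},W_1,\dots,W_B)$ under $P_c^0$ and $P_c^1$. By the chain rule and (6), their relative entropy, averaged over $c$, is at most

$$\frac{4bB}{dN}\le\frac{8bT}{dN^2}\le\frac1{32}.$$

By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/8$.

*From information to error.* Say that the learner *flags* $c$ if $N\langle\hat V,\varphi_c\rangle\ge\rho/4$. A *mistake* is a flagged unmarked slot or an unflagged marked slot. By Bessel's inequality, each mistake contributes at least $\rho^2/(16N)$ to $\|\hat V-V^\pi\|^2$.

Let $\alpha$ be the average over $c$ of $P_c^0(c\text{ flagged})$. The corresponding average under $P_c^1$ is at most $\alpha+1/8$. Each slot is marked with probability $m_0/(2dN)$, so the expected number of mistakes is at least

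$$\frac{dN}2\,\alpha+\frac{m_0}2\Big(\frac78-\alpha\Big)\ge\frac{7m_0}{16}.$$

Averaging over $\Omega$, the expected error is at least $7m_0\rho^2/(512N)$. Some fixed $\theta$ does at least this badly. Substituting $m_0>m/(2L)$ and $N<32\sqrt{bT/d}$ completes the proof. ■

On this family, run sFDD with $p=1$, $\hat\tau=1$, $\eta=\varepsilon$ and the conjunctions of size at most one, so that $K=\tilde\Theta(d)$. Halt after level $J$, or earlier if the time or feature bound of Theorem 3.1(b) is exceeded. Because the weights are rounded, each stored item takes logarithmically many bits. So sFDD is a $b$-bit learner with $b=\tilde O(m+M)$.

For $m\le M\le1/\varepsilon$, it reaches expected error $2\varepsilon$ in $\tilde O(Km^2/(M\varepsilon^2))$ steps. By Theorem 4.2, every learner with that memory needs $\tilde\Omega(Km^2/(M\varepsilon^2))$ steps. The theorem's side conditions hold once $m$ and $1/\varepsilon$ exceed a polylogarithmic quantity. The bounds thus match in $K$, $m$, $M$ and $\varepsilon$ simultaneously.

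## 5. Discussion and Related Work

The closest successor of iFDD is Batch-iFDD (Geramifard et al., 2013). Its analysis guarantees a reduction in an error bound when a candidate makes an angle below $\arccos\gamma$ with the exact Bellman error. It gives no finite-sample guarantee and does not ensure that such a candidate exists. Its variant iFDD$^+$ already uses signed errors, as we do.

Painter-Wakefield and Parr (2012) show that greedy TD selection can fail at sparse recovery. They prove recovery for a residual variant, given an exact model and a condition on the dictionary. Lasso-TD (Ghavamzadeh et al., 2011) and Value Pursuit Iteration (Farahmand & Precup, 2012) have finite-sample bounds, but work with a stored batch and an explicit dictionary. They cover sparse sums of overlapping features, which our parameter $m$ does not measure.

Our representation is a decision list (Rivest, 1987). Placing an improving rule at the head of the list, and counting insertions by the loss they remove, is due to Tosh and Hsu (2022) and Globus-Harris et al. (2022). Zhang et al. (2026) and Sun et al. (2026) obtain improved rates in that multi-group setting. These works seek per-group guarantees from a stored independent sample. Our contribution is to show that a few candidates drawn from one trajectory give a nearly minimal list, termination under noise, and an optimal trade-off between memory and experience.

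Other ingredients also have precedents. Proposing rules that match the current state is standard in classifier systems (Wilson, 1995). Mahmood and Sutton (2013) study generate-and-test feature search, and Chapman and Kaelbling (1991) refine states by statistical tests. The quadratic penalty is the offset device of Liang et al. (2015). The $m\log$ count follows the pattern of greedy set cover.

In the lower bound, the division into blocks and the contraction of information are Shamir's (2014). Braverman et al. (2024) treat the related problem of one hidden frequent item. For memory-bounded sparse regression, Steinhardt and Duchi (2015) give bounds that differ by a factor $1/\varepsilon$, with an upper bound that assumes identity covariance. For our function class the bounds meet, and the upper bound holds for every stationary distribution.

## 6. Conclusion and Future Work

We introduced sFDD, an online discovery rule that reaches the best approximation available from the initial features. Its feature count and learning time are governed by the structure of the value function rather than by the number of states. Noise does not force it to keep expanding.

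The results have limits. They concern a fixed policy, and sFDD uses multi-step errors that are close to Monte Carlo returns. The constants are conservative, and we report no experiments. The lower bound uses conjunctions of size at most one, so it does not show that the factor $2^k$ is necessary when all conjunctions are allowed. We do not claim optimality in $\ell$ or $p$, or outside the range $m\le M\le1/\varepsilon$. Extensions to control and to sparse sums of overlapping conjunctions remain open.
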